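# Componentwise Automata Learning by Replay: A Short Proof of the Query Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm CCwL\* of Fujinami et al. learns a network of Moore machines from component-level output queries and system-level equivalence queries. We give a short, self-contained proof of its correctness and query bounds. The proof *replays* the execution of the hypothesis on each real component in isolation, and then counts rows and columns. A single count gives $O(\hat\ell n^2+n\log m)$ output queries for both sound and unsound context analysis, which removes the number of components from the original bounds. Here $n$ is the total number of component states, $m$ bounds the length of counterexamples, and $\hat\ell$ is the size of the largest *component* input alphabet. The original statement uses the *system-level* alphabet instead. We show that it is false if read literally, so this correction is necessary.

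**Keywords:** automata learning · compositional learning · query complexity · Moore machine

## 1 Introduction

**Automata Learning.** In *active automata learning*, a learner reconstructs a black-box machine by questioning a teacher. An *output query (OQ)* runs the machine on a word. An *equivalence query (EQ)* submits a hypothesis, which is either accepted or refuted by a counterexample. The classic algorithm is Angluin's L\* [1], refined by Rivest and Schapire [8].

**Componentwise Automata Learning.** Fujinami et al. [4] study a learner who assembles a network from black-box components and can query each of them directly. Their algorithm CCwL\* explores only the transitions suggested by a *context analysis* of the current hypothesis. This analysis is *sound* if its reachability search is unbounded, and *unsound* if the search depth is limited.

Their main theorem [4, Thm. 4.2] states that CCwL\* is correct and has the following costs. Here $V^{\mathsf c}$ is the set of components and $\ell$ is the size of the system-level input alphabet.

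| context analysis | component-level OQs | system-level EQs |
|---|---|---|
| sound | $O(\ell n^2+n\lvert V^{\mathsf c}\rvert\log m)$ | $O(n)$ |
| unsound | $O(\ell n^2+n\lvert V^{\mathsf c}\rvert\log m+\ell n\lvert V^{\mathsf c}\rvert)$ | $O(n+\ell n)$ |

**Motivation: Which Component to Refine?** A proof must turn each system-level counterexample into progress at some component. A component with a wrong output need not be the right one to refine.

**Example 1.1 (an inherited error).** Let the system input alphabet have one character. Component $c_1$ emits $0,1,0,0,0,\dots$. Component $c_2$ starts with output $0$ and forwards this signal to the system output, one tick late. Suppose the hypothesis for $c_1$ emits $0,1,0,1,0,\dots$ and the hypothesis for $c_2$ is exact. On the input of length 4, the real output of $c_2$ is $00100$ and the predicted output is $00101$. Yet there is nothing to learn about $c_2$.

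**Contribution: A Proof by Replay.** We give each real component the input word that it receives in the *hypothesis* network. In Ex. 1.1, $c_2$ then receives $0101$ and responds as predicted, while $c_1$ does not. In general, if all components respond as predicted, then the predicted execution satisfies the recurrence that defines the real one. Hence every counterexample exposes some component.

This yields the following results.

- We prove the theorem with two short lemmas and one count (§4), using no external result. The internal signals of the real network are never observed, and the count of OQs does not depend on soundness.
- We obtain the stronger bound $O(\hat\ell n^2+n\log m)$ on OQs in both cases, with explicit constants. Cyclic networks and partial components are covered.
- We show that the table above fails if $\ell$ is literally the system-level alphabet size and the constants are absolute (§5). It holds with $\hat\ell$ in place of $\ell$, and it holds as printed when the inter-component input alphabets are bounded.

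**Related Work.** The closest work, and the only earlier argument for this theorem that we know, is the proof sketch in [4]. It adapts the complexity theorem for L\*, relies on *total output queries* that reveal the signals on all edges of the real network, and adds a further charge for the unsound case. We avoid these three steps. We keep two observations from [4]: quotients overapproximate behavior, and a counterexample yields a state or a transition.

Counting states by distinct rows is due to Angluin [1]. The bisection in Lem. 4.2 is that of Rivest and Schapire [8]; see also [6]. Testing an isolated component on a trace obtained from composed models appears in integration testing, notably in the work of Groz, Li and Petrenko [5]. Projecting counterexamples to components is also central to learning with system-level queries only [3, 7]. The lower bound in §5 is an adversary argument in the style of [2].

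**Notations.** The empty word is $\varepsilon$, and the characters of a word $w$ are $w_{[0]},w_{[1]},\dots$. Alphabets are finite and nonempty. Logarithms have base 2.

## 2 Problem Formalization

We use the model of [4].

### 2.1 Moore Machines

**Definition 2.1 (Moore machine).** A *Moore machine* $M$ over alphabets $I,O$ has a finite state set $Q$, an initial state $q_0$, a partial transition function $\delta\colon Q\times I\rightharpoonup Q$, and an output function $\lambda\colon Q\to O$. Its *response* to $u\in I^*$ is $f(u)=\lambda(\delta(q_0,u))$, or a fresh symbol $\bot$ if $\delta(q_0,u)$ is undefined.

The semantics $[\![M]\!](w)$ lists the responses to the prefixes of $w$ in order, omitting $\bot$. An OQ on $w$ returns $[\![M]\!](w)$, and therefore determines $f$ on every prefix of $w$. Two machines are *equivalent* if their semantics coincide.

### 2.2 Moore Machine Networks

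**Definition 2.2 (Moore machine network).** A *Moore machine network (MMN)* $\mathcal M$ is a finite directed graph with an alphabet on each edge. Its nodes are input nodes (sources), output nodes (sinks), and *components* $c\in V^{\mathsf c}$. Each component carries a Moore machine $M_c$. Its input alphabet $I_c$ and output alphabet $O_c$ are the products of the alphabets on its incoming and outgoing edges, respectively.

The system-level input alphabet $\Sigma^{\mathsf{in}}$ is the product over the edges leaving input nodes. A character $\sigma\in\Sigma^{\mathsf{in}}$ and a *total output* $\mathbf o\in\prod_c O_c$ together label all edges. Let $\mathrm{in}_c(\sigma,\mathbf o)\in I_c$ be the labels on the edges entering $c$.

All components move simultaneously. Writing $f_c$ for the response of $M_c$, the execution on $w\in(\Sigma^{\mathsf{in}})^*$ is given by

$$
u_c^0=\varepsilon,\qquad \mathbf o^j=\bigl(f_c(u_c^j)\bigr)_c,\qquad u_c^{j+1}=u_c^j\cdot \mathrm{in}_c(w_{[j]},\mathbf o^j). \tag{1}
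$$

It ends at the first $j$ such that $j=|w|$ or $\mathbf o^j$ contains $\bot$. The semantics $[\![\mathcal M]\!](w)$ lists the $\bot$-free tuples $\mathbf o^j$, restricted to the edges entering output nodes. This is the product semantics of [4], with each component state represented by the word that led to it.

**Problem 2.3 (componentwise learning).** The learner knows the graph and alphabets of $\mathcal M$, and may ask OQs and EQs about the system or any component. It must return a model equivalent to $\mathcal M$.

We put $n_c=|Q_c|$, $n=\sum_c n_c$ and $\hat\ell=\max_c|I_c|$. We let $m\ge1$ bound the lengths of the counterexamples received. Note that $|V^{\mathsf c}|\le n$.

## 3 The Algorithm CCwL\*

**Observation Tables.** For each component $c$, the learner keeps disjoint sets $S_c,R_c\subseteq I_c^*$ of row labels and a set $E_c\subseteq I_c^*$ of column labels. The row of $x$ is $\mathsf{row}_c(x)=(f_c(xe))_{e\in E_c}$. Each cell is filled by one OQ when it is created. The table is *closed* if every row of $R_c$ equals a row of $S_c$.

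A word $s\in S_c$ with $f_c(s)\ne\bot$ is called a *state*. A *gap* is a triple $(c,s,a)$ where $s\in S_c$ is a state, $a\in I_c$, and $sa\notin S_c\cup R_c$. To *fill* the gap is to add $sa$ to $R_c$.

**Hypotheses.** The rows of $S_c$ will always be pairwise distinct. In a closed table, each $sa\in S_c\cup R_c$ therefore has the same row as exactly one word of $S_c$, which we denote by $s*a$.

The machine $H_c$ has the states just defined, initial state $\varepsilon$, and output $f_c(s)$ at $s$. It has an $a$-transition from $s$ to $s*a$ whenever $s*a$ is defined and is a state. Placing these machines on the given graph yields the hypothesis MMN $\mathcal H$.

**Context Analysis.** The function $\mathrm{1Ext}_{\mathcal E,\mathcal R}(\mathcal H)$ has two parameters. The first, $\mathcal E$, partitions the states of each $H_c$ into classes; we allow any partition. A class inherits all outputs and transitions of its members.

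A tuple of classes $(K_c)_c$ *offers* a total output $\mathbf o$ if each $\mathbf o_c$ is an output of $K_c$. In a step on input $\sigma$, each $K_c$ follows a transition labeled $\mathrm{in}_c(\sigma,\mathbf o)$ for some offered $\mathbf o$.

Starting from the classes of the initial states, the function visits all reachable tuples if $\mathcal R=\mathsf D_\infty$ (the sound case). It visits those within $d$ steps if $\mathcal R=\mathsf D_d$. For every visited tuple, it returns all triples $(c,s,\mathrm{in}_c(\sigma,\mathbf o))$ with $s\in K_c$, $\sigma\in\Sigma^{\mathsf{in}}$ and $\mathbf o$ offered.

**Algorithm 1 (CCwL\*).** Start with $S_c=E_c=\{\varepsilon\}$ and $R_c=\emptyset$ for every $c$. Repeat the following round.

1. While some $x\in R_c$ has a row different from all rows of $S_c$, move $x$ to $S_c$. Then build $\mathcal H$.
2. If $\mathrm{1Ext}_{\mathcal E,\mathcal R}(\mathcal H)$ contains gaps, fill them and begin the next round.
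3. Ask a system-level EQ on $\mathcal H$. If it is accepted, return $\mathcal H$. Otherwise apply Alg. 2 to the counterexample.

A word enters $S_c$ only with a new row, and adding columns never merges rows. So the rows of $S_c$ do stay distinct.

**Algorithm 2 (analysis of a counterexample $w$).**

1. *Simulate.* Using only the tables, compute
$$
s_c^0=\varepsilon,\qquad \mathbf p^j=\bigl(f_c(s_c^j)\bigr)_c,\qquad a_c^j=\mathrm{in}_c(w_{[j]},\mathbf p^j),\qquad s_c^{j+1}=s_c^j*a_c^j,
$$
up to the first tick $r$ such that $r=|w|$ or $\mathbf p^r$ contains $\bot$. If a gap $(c,s_c^j,a_c^j)$ is met before that, fill it and return. Otherwise write
$$
g_c(i,j)=f_c\bigl(s_c^i\,a_c^i\cdots a_c^{j-1}\bigr)\qquad(0\le i\le j\le r).
$$
2. *Replay.* For each $c$, ask one OQ on $a_c^0\cdots a_c^{r-1}$. This gives every $g_c(0,j)$, and $g_c(j,j)=\mathbf p^j_c$ is already known. Choose $c$ and $j$, with $j$ least, such that $g_c(0,j)\ne g_c(j,j)$.
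3. *Bisect.* Find $i<j$ with $g_c(i,j)\ne g_c(i+1,j)$ by binary search. Add the column $e=a_c^{i+1}\cdots a_c^{j-1}$ to $E_c$.

These are Algs. 2 and 4 of [4], with the choices left open there made explicit; see Rem. 4.4.

## 4 Our Proof of the Query Complexities

**Theorem 4.1 (correctness and query complexities of CCwL\*).** *For every MMN $\mathcal M$ and all parameters $\mathcal E,\mathcal R$, Alg. 1 terminates and returns an MMN equivalent to $\mathcal M$. It asks at most*

$$
5\hat\ell n^2+n\lceil\log m\rceil
$$

*component-level OQs. It asks at most $n+\hat\ell n+1$ system-level EQs, and at most $n+1$ if $\mathcal R=\mathsf D_\infty$.*

We first show that a counterexample which fills no gap enlarges some $S_c$.

**Lemma 4.2 (progress).** *If the simulation of a counterexample $w$ meets no gap, then Steps 2 and 3 of Alg. 2 find a column $e$ using at most $|V^{\mathsf c}|+\lceil\log m\rceil$ OQs. After $e$ is added, the table is not closed.*

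*Proof.* Since no gap is met, $[\![\mathcal H]\!](w)$ lists the $\bot$-free tuples $\mathbf p^j$, restricted to the system-level output edges. Suppose that $g_c(0,j)=g_c(j,j)$ for all $c$ and $j$. Then the words $u_c^j=a_c^0\cdots a_c^{j-1}$ and the tuples $\mathbf o^j=\mathbf p^j$ satisfy (1), and this execution ends at tick $r$. Thus $[\![\mathcal M]\!](w)=[\![\mathcal H]\!](w)$, a contradiction. So Step 2 succeeds, using $|V^{\mathsf c}|$ OQs.

The function $g_c(\cdot,j)$ differs at the two ends of $[0,j]$. Its value at a midpoint differs from its value at one of the ends, so one OQ halves the interval and preserves this property. Hence Step 3 finds $i$ within $\lceil\log j\rceil\le\lceil\log m\rceil$ OQs.

Put $x=s_c^ia_c^i\in S_c\cup R_c$ and $t=s_c^{i+1}\in S_c$. On the old columns, $x$ has the same row as $t$, and so differs from every other word of $S_c$. On the new column,

$$
f_c(xe)=g_c(i,j)\ne g_c(i+1,j)=f_c(te).
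$$

The row of $x$ thus equals no row of $S_c$. ∎

**Lemma 4.3 (soundness).** *If $\mathcal R=\mathsf D_\infty$, no simulation meets a gap.*

*Proof.* Consider a tick $j$ at which the simulation attempts a step. Classes inherit the outputs and transitions of their members. So, by induction on $j$, the tuple of classes of $(s_c^j)_c$ is reachable and offers $\mathbf p^j$. Hence $(c,s_c^j,a_c^j)\in\mathrm{1Ext}_{\mathcal E,\mathcal R}(\mathcal H)$ for every $c$. An EQ is asked only when this set contains no gap. ∎

*Proof of Thm. 4.1.* Two words have equal rows if they lead to the same state of $M_c$, or if $M_c$ gets stuck on both. So $S_c$ contains at most $n_c$ states and at most one other word. This bounds both dimensions of the table of $c$.

- At most $n_c$ columns are added. By Lem. 4.2, each one forces a word into $S_c$ in the next round, and $S_c$ starts with one word.
- At most $\hat\ell n_c$ rows are added, since each is labeled by a state followed by a character.

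Every round that does not return adds a row or a column, so the algorithm terminates. It returns only an accepted hypothesis, so it is correct.

Every rejected EQ adds a row or a column, giving at most $\hat\ell n+n$ rejections. In the sound case every rejected EQ adds a column (Lem. 4.3), giving at most $n$. One further EQ is accepted.

Finally, every OQ either fills a cell or is spent on finding one of the at most $n$ new columns. Their number is therefore at most

$$
\sum_c(\hat\ell n_c+1)(n_c+1)+n\bigl(|V^{\mathsf c}|+\lceil\log m\rceil\bigr)\;\le\;4\hat\ell n^2+n^2+n\lceil\log m\rceil. \qquad ∎
$$

Thm. 4.1 implies all four bounds in the table of §1, with $\hat\ell$ in place of $\ell$.

**Remark 4.4 (agreement with the original pseudocode).** The procedure in [4] computes the total outputs $\mathbf o^j$ of the real network. It picks a component whose output is wrong and analyzes the input word which that component really received. By Ex. 1.1 this choice cannot be arbitrary.

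Our Step 2 picks an *earliest* wrong output and cuts the word there. Indeed, for its least $j$, induction along (1) gives $\mathbf o^i=\mathbf p^i$ for all $i<j$, and $u_c^j=a_c^0\cdots a_c^{j-1}$. Hence $\mathbf o^j_c=g_c(0,j)\ne\mathbf p^j_c$. An implementation that finds the earliest error through a total output query, charged as $|V^{\mathsf c}|$ OQs as in [4], therefore makes the same updates at the same cost.

We have fixed two smaller conventions. Each hypothesis is submitted to the EQ oracle once. Also, a table cell contains $\bot$ when the component gets stuck, which never happens for complete components.

## 5 The Role of the Alphabet Size

**What Holds for the System-Level Alphabet.** Let $\ell=|\Sigma^{\mathsf{in}}|$. For each component, multiply the alphabet sizes of the edges that enter it from components, and let $\beta$ be the largest such product. Then $\hat\ell\le\beta\ell$. So Thm. 4.1 gives the statement of [4] as printed whenever $\beta$ is treated as a constant.

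The experimental discussion in [4, §5] notes that component alphabets grow exponentially with the number of incoming edges. The next result shows that the query bounds must reflect this.

**Proposition 5.1 (the system-level alphabet does not suffice).** *For every $k\ge1$ there is a family of MMNs with $\ell=2$, $n=2k+5$ and $|V^{\mathsf c}|=k+2$, on which every correct deterministic learner can be forced to ask at least $2^k$ queries in total. For CCwL\*, this can be done with $\log m=O(k)$.*

*Proof.* Take a shift register with cells $b_0,\dots,b_k$. Each cell has two states, initially outputs $0$, and afterwards outputs the bit it last read. Cell $b_0$ reads the binary system input, and $b_j$ reads $b_{j-1}$.

A further component, the *hub*, reads $(y,x)\in\{0,1\}\times\{0,1\}^k$ from $(b_k,b_{k-1},\dots,b_0)$. Its states are $\mathsf{wait}$ (initial), $0$ and $1$, and its state is the system output. From $\mathsf{wait}$, it stays put if $y=0$ and moves to $\varphi(x)$ if $y=1$. The states $0$ and $1$ are absorbing. The family has one network for each function $\varphi\colon\{0,1\}^k\to\{0,1\}$. On the input $1x0$ the last output is $\varphi(x)$, so different functions give inequivalent networks.

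The teacher answers the first $2^k-1$ queries while fixing at most one value of $\varphi$ per query.

- The answer to an OQ depends on at most one value $\varphi(x)$, where $x$ is determined by the queried word. The teacher fixes this value if it is still open.
- For an EQ on the system, the teacher picks an open $x$. It fixes $\varphi(x)$ so that the hypothesis is wrong on $1x0$, and returns that word. For an EQ on the hub, it uses the one-character word $(1,x)$ in the same way.
- Queries about the cells do not involve $\varphi$.

After these answers some value is still open, so two inequivalent networks are consistent with all of them. A correct learner must therefore ask another query.

From then on, the teacher completes $\varphi$ arbitrarily and returns shortest counterexamples. The target has $N=3\cdot2^{k+1}$ tuples of states. A hypothesis of CCwL\* has at most $N$, since $H_c$ has at most $n_c$ states. The proper prefixes of a shortest counterexample reach distinct pairs of such tuples, so its length is at most $N^2$. The earlier counterexamples have length $k+2$. Hence $\log m=O(k)$. ∎

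For these parameters, every bound in the table of §1 is $O(k^3)$, while CCwL\* asks at least $2^k$ queries. The literal statement therefore fails in both the sound and the unsound case. There is no conflict with Thm. 4.1, since here $\hat\ell=2^{k+1}$.

## 6 Conclusions and Future Work

Replaying the hypothesis execution turns a system-level counterexample into a component-level one with one query per component. The correctness and query bounds of CCwL\* then follow from the dimensions of its tables. The bound on OQs has the same form as for a single machine, provided that alphabets are measured at the components.

The count in §4 allows for every possible row, so it does not measure the savings that context analysis is designed to achieve. A bound in terms of only those transitions that the real network can exercise is left for future work.
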